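\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Limit Theorem\\[2pt] for Horn Logic Programs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\begin{minipage}{11cm}
{\footnotesize {\bf Abstract}: \ Let $\{\Pi_n\}$ be a sequence of Horn logic
programs with set-theoretic limit $\Pi$, in a language with finitely many
predicate symbols. Clause bodies are sets, and either the variables are finite
in number or clauses are taken up to renaming. Suppose that, in almost every
$\Pi_n$, each term in the body of a clause occurs in its head. Ma, Sui and Xu
proved that the least Herbrand models of the $\Pi_n$ then converge to the least
Herbrand model of $\Pi$. We give a short proof directly from the definitions.
For programs of this kind, the truth of a ground atom depends only on which
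clauses from a fixed finite list are present, and a convergent sequence is
eventually constant on that list. No proof trees are needed, and the upper and
lower limits are not treated separately.

\smallskip
{\bf Keywords}: Horn Logic Program, Herbrand Model, Limit, Splitting Set.}
\end{minipage}
\end{center}

\bigskip

\noindent{\bf 1. Introduction}

\smallskip

A knowledge base is seldom finished. New rules are added to it and old ones are
withdrawn, so its history is a sequence of theories $\Pi_1,\Pi_2,\cdots$ which
need not be increasing and need not become constant. Li$^{[1]}$ proposed to
describe the outcome of such a process by the set-theoretic limit of the
sequence. When the theories are Horn logic programs, each of them has a
canonical meaning, its least Herbrand model$^{[10]}$ ${\bf M}(\Pi_n)$. This
raises a question: {\sl When do the meanings of the programs converge to the
meaning of their limit}? In symbols, one asks for
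$$
{\bf M}\bigl(\lim_{n\to\infty}\Pi_n\bigr)=\lim_{n\to\infty}{\bf M}(\Pi_n).
\eqno(\ast)
$$

Ma, Sui and Xu$^{[4]}$ showed that $(\ast)$ can fail. Their main theorem
([4], theorem 4.3) says that it holds if there are finitely many predicate
symbols and, from some $n$ on, every term in the body of a clause of $\Pi_n$
occurs in the head of that clause. Their proof, the only one we know of, has two
halves. An induction places ${\bf M}(\lim\Pi_n)$ inside the lower limit of the
models. For the upper limit, they collect the possible deductions of an atom in
a tree, argue that the tree is finite, and select a subtree that serves
infinitely many programs. Related limit questions were later studied for
infinitary terms$^{[2]}$ and for term rewriting systems$^{[5]}$.

In this paper we replace both halves by one observation. To every ground atom
$p$ we attach a finite set $C(p)$ of clauses, chosen without looking at the
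sequence. For a program $\Gamma$ of the above kind, $\Gamma\cap C(p)$ alone
decides whether $p\in{\bf M}(\Gamma)$. Since $\Pi_n$ eventually agrees with its
limit on any finite set, $(\ast)$ follows at once.

The ingredients have a history. That only finitely many atoms matter for $p$ is
also the reason behind the proof in [4]. The condition on clauses was used by
Nienhuys-Cheng$^{[8]}$ to show that the immediate consequence mapping does not
increase distances, and it is the analogue for terms of the hereditary clauses
of Miyano, Shinohara and Shinohara$^{[7]}$. Confining inference to the subterms
of a query is the idea of McAllester's local rule sets$^{[6]}$. Our set $S(p)$
is a splitting set of the ground instances in the sense of Lifschitz and
Turner$^{[3]}$, and identity (4.1) is an elementary form of splitting. Finiteness
arguments for the clauses relevant to given facts appear in Shinohara's work on
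inductive inference$^{[9]}$. Our contribution is only to combine these ideas into
a short proof of $(\ast)$. No result of these papers is assumed.

Section 2 fixes the terminology. Section 3 recalls the construction of the least
model and shows by examples why the hypotheses are there. Section 4 contains the
proof, and derives the decidability theorem of [4] from the same identity.

We keep most of the notation of [4]. Thus $\Pi,\Gamma$ are programs, $\pi$ is a
clause, $p,q$ are atoms, $P,Q$ are predicate symbols, and $\Theta$ is a
substitution. ``Almost every'' means all but finitely many.

\bigskip

\noindent{\bf 2. The basic notions}

\smallskip

The base (language) $L$ has finitely many predicate symbols and any number of
constant and function symbols, each symbol with a fixed finite arity. A term
{\it occurs} in an atom if it is a subterm, proper or not, of one of its
arguments. The set of ground atoms of $L$ is denoted by $HB$.

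{\bf Definition 2.1.} A {\it Horn clause} $\pi:p\leftarrow q_1,\cdots,q_s$
consists of an atom $head(\pi)=p$ and a finite set of atoms
$body(\pi)=\{q_1,\cdots,q_s\}$. It is a {\it fact} if the body is empty. A
{\it Horn logic program} is a finite or infinite set of Horn clauses.

As in section 2 of [4], we take the variable symbols to be finite in number.
Everything below also holds with infinitely many variables, provided that
clauses differing only by a renaming of variables are identified.

{\bf Definition 2.2.} A set $I\subseteq HB$ is a {\it Herbrand model} of $\Pi$
if $body(\pi)\Theta\subseteq I$ implies $head(\pi)\Theta\in I$ for every ground
instance $\pi\Theta$ of a clause $\pi\in\Pi$.

{\bf Definition 2.3.} A sequence $\{X_n\}$ of sets has the {\it limit} $X$ if
\[
\bigcup_{i=1}^{\infty}\bigcap_{j=i}^{\infty}X_j=X=
\bigcap_{i=1}^{\infty}\bigcup_{j=i}^{\infty}X_j .
\]
Equivalently, for each object $u$, the statements $u\in X_n$ and $u\in X$ have
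the same truth value for almost every $n$. In particular, if $F$ is a finite set
then $X_n\cap F=X\cap F$ for almost every $n$.

\bigskip

\noindent{\bf 3. The least models and their limits}

\smallskip

For a Horn logic program $\Pi$ and $I\subseteq HB$, put
\[
f_\Pi(I)=\{head(\pi)\Theta:\ \pi\in\Pi,\ \pi\Theta\text{ is ground},\
body(\pi)\Theta\subseteq I\},
\]
and define
\[
f_\Pi^0=\emptyset,\qquad f_\Pi^{k+1}=f_\Pi(f_\Pi^k),\qquad
f_\Pi^\omega=\bigcup_{k=0}^{\infty}f_\Pi^k .
\]
The definition of a Horn clause in [4] also admits clauses without a head. These
contribute nothing to $f_\Pi$, and deleting them commutes with limits, so we lose
nothing by leaving them out.

{\bf Proposition 3.1} ([10]). $f_\Pi^\omega$ is the least Herbrand model
${\bf M}(\Pi)$.

{\sl Proof.} The models are the sets $I$ with $f_\Pi(I)\subseteq I$. Since
$f_\Pi$ is monotonic, the sets $f_\Pi^k$ increase and lie in every model. A
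finite body contained in $f_\Pi^\omega$ is contained in some $f_\Pi^k$, so
$f_\Pi^\omega$ is itself a model. \hfill$\Box$

\medskip

The theorem of [4] is stated in terms of $f_\Pi^\omega$, and this classical
proposition serves only to read it as $(\ast)$. The next two examples explain
the hypotheses and are not used in the proof.

{\bf Example 3.2} ([4]). Let $\Pi_n$ consist of the rule
$P(x)\leftarrow P(g(x))$ and the fact $P(g^n(a))$. Then $P(a)$ lies in every
${\bf M}(\Pi_n)$. Only the rule survives in the limit, whose least model is
empty. So $(\ast)$ can fail when a body contains a term missing from the head.

{\bf Example 3.3.} Even when every term of a body occurs in the head, $(\ast)$
can fail if one of the conventions of section 2 is dropped.

(a) With infinitely many predicate symbols, let $\Pi_n$ consist of
$P(a)\leftarrow Q_n(a)$ and the fact $Q_n(a)$. The limit is empty.

(b) With infinitely many variables and no identification of renamed clauses, let
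$\Pi_n$ consist of the fact $P(x_n)$. The limit is empty.

(c) With bodies read as lists that may repeat an atom, let $\Pi_n$ consist of
the fact $Q(a)$ and the rule $P(a)\leftarrow Q(a),\cdots,Q(a)$ with $n$ subgoals.
The limit is $\{Q(a)\}$.

In each case $P(a)$ lies in every ${\bf M}(\Pi_n)$ but not in the least model of
the limit.

\bigskip

\noindent{\bf 4. The main theorems}

\smallskip

The hypothesis of [4] is the following.

{\bf Assumption 4.1.} Every term occurring in an atom of $body(\pi)$ occurs in
$head(\pi)$. A program satisfies this assumption if all its clauses $\pi$ do.

For any atom $p$, ground or not, let
\[
S(p)=\{q:\ q\text{ is an atom and every argument of }q\text{ occurs in }p\}.
\]
This set contains $p$. It is finite, because there are finitely many predicate
symbols and finitely many terms occur in $p$. Assumption 4.1 says that
$body(\pi)\subseteq S(head(\pi))$. For a ground atom $p$, let
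\[
C(p)=\{\pi:\ \pi\text{ satisfies assumption 4.1 and }head(\pi)
\text{ has an instance in }S(p)\}.
\]

{\bf Lemma 4.2.} Let $p$ be a ground atom. Then $C(p)$ is finite, and for Horn
logic programs $\Gamma$ satisfying assumption 4.1, whether $p\in f_\Gamma^\omega$
depends only on $\Gamma\cap C(p)$.

{\sl Proof.} Write $S=S(p)$ and $C=C(p)$. The head of a clause in $C$ is obtained
from an atom of the finite set $S$ by putting variables in place of some
occurrences of terms. So there are finitely many possible heads (up to renaming,
if $L$ has infinitely many variables). For each head $q$, the body is a subset of
the finite set $S(q)$. Hence $C$ is finite.

Suppose that $\pi\in\Gamma$ and $head(\pi)\Theta\in S$. Then $\pi\in C$ by
definition. Also $body(\pi)\Theta\subseteq S$: each argument $t$ of a body atom
occurs in $head(\pi)$, so $t\Theta$ occurs in $head(\pi)\Theta$, and hence in
$p$. Thus atoms of $S$ are produced only by clauses of $C$, and only from atoms
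of $S$. That is, for every $k$,
$$
f_\Gamma^{k+1}\cap S=f_{\Gamma\cap C}\bigl(f_\Gamma^{k}\cap S\bigr)\cap S.
\eqno(4.1)
$$
This recursion starts from $\emptyset$, and its step involves only
$\Gamma\cap C$. So $\Gamma\cap C$ determines all the sets $f_\Gamma^k\cap S$, and
with them their union $f_\Gamma^\omega\cap S$. As $p\in S$, the lemma follows.
\hfill$\Box$

\medskip

{\bf Theorem 4.3} (Ma, Sui and Xu). Let $L$ and its clauses be as in section 2,
with finitely many predicate symbols and possibly infinitely many constant and
function symbols. Let $\{\Pi_n\}$ be a sequence of Horn logic programs in $L$,
finite or infinite, with limit $\Pi$. If almost every $\Pi_n$ satisfies
assumption 4.1, then $\lim_{n\to\infty}f_{\Pi_n}^\omega$ exists and equals
$f_\Pi^\omega$.

{\sl Proof.} Each clause of $\Pi$ lies in almost every $\Pi_n$, so $\Pi$
satisfies assumption 4.1. Fix a ground atom $p$. Since $C(p)$ is finite,
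$\Pi_n\cap C(p)=\Pi\cap C(p)$ for almost every $n$. By lemma 4.2,
\[
p\in f_{\Pi_n}^\omega\iff p\in f_\Pi^\omega
\qquad\text{for almost every }n.
\]
This is the definition of $\lim_{n\to\infty}f_{\Pi_n}^\omega=f_\Pi^\omega$.
\hfill$\Box$

\medskip

An argument by proof trees has two further points to settle, both left implicit
in [4]. A clause such as $P(x)\leftarrow P(x)$ satisfies assumption 4.1 and
creates an infinite branch, so repetitions must be cut off. Also, a tree is made
of ground instances whereas the limit is taken over clauses, and example 3.3(b)
shows that the difference matters. Here the first point does not arise, and the
second is settled by counting the clauses themselves.

The same recursion gives the decidability result of [4], which is stated there
for finite programs. We suppose that $L$ is effectively coded.

{\bf Theorem 4.4.} If a Horn logic program $\Gamma$ in $L$ satisfies assumption
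4.1 and is finite, or more generally recursive, then its least Herbrand model is
recursive.

{\sl Proof.} Given a ground atom $p$, list $S=S(p)$ and $C=C(p)$ as in lemma 4.2,
and compute $\Gamma\cap C$. Each step of (4.1) is effective, since matching a head
against an atom of $S$ fixes the values of all the variables of the clause. The
sets $f_\Gamma^k\cap S$ increase inside the finite set $S$, so two consecutive
ones are eventually equal. By (4.1) they are constant from then on. We have then
computed $f_\Gamma^\omega\cap S$ and can look for $p$ in it. \hfill$\Box$

\bigskip

\noindent{\bf 5. Conclusion}

\smallskip

We considered Horn logic programs in which every term of a body occurs in the
head, over finitely many predicate symbols and with the conventions of section 2.
For these programs each ground atom is decided by a finite set of clauses that
depends on the atom alone. The limit theorem of Ma, Sui and Xu is an immediate
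consequence, and the same recursion yields their decidability theorem. The
assumption on terms was needed only to provide a set of atoms that contains $p$,
is closed under passing from heads to bodies, and is reached by the heads of only
finitely many clauses. The proof of $(\ast)$ applies unchanged to any other class
of clauses for which such sets exist.

\bigskip

\noindent{\bf References:}

\begin{description}
\item {[1]} Li, W., An Open Logic System, {\it Science in China} (series A),
10(1992) (in Chinese), 1103-1113.

\item {[2]} Li, W., Ma, S., Sui, Y. and Xu, K., A Logical Framework for
Convergent Infinite Computations, arXiv:cs/0105020, 2001.

\item {[3]} Lifschitz, V. and Turner, H., Splitting a Logic Program, in:
{\it Proc. of the 11th International Conference on Logic Programming}, MIT
Press, 1994, 23-37.

\item {[4]} Ma, S., Sui, Y. and Xu, K., The Limits of Horn Logic Programs,
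arXiv:cs/0103008, 2001.

\item {[5]} Ma, S., Sui, Y. and Xu, K., Well Limit Behaviors of Term Rewriting
Systems, {\it Frontiers of Computer Science in China}, 1(2007),
doi:10.1007/s11704-007-0028-x.

\item {[6]} McAllester, D. A., Automatic Recognition of Tractability in
Inference Relations, {\it J. ACM}, 40(2)(1993), 284-303.

\item {[7]} Miyano, S., Shinohara, A. and Shinohara, T., Polynomial-time
Learning of Elementary Formal Systems, {\it New Generation Computing},
18(2000), 217-242.

\item {[8]} Nienhuys-Cheng, S. H., Distances and Limits on Herbrand
Interpretations, in: {\it Proc. of the 8th International Workshop on Inductive
Logic Programming}, LNAI 1446, Springer, 1998, 250-260.

\item {[9]} Shinohara, T., Inductive Inference of Monotonic Formal Systems from
Positive Data, {\it New Generation Computing}, 8(1991), 371-384.

\item {[10]} van Emden, M. H. and Kowalski, R. A., The Semantics of Predicate
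Logic as a Programming Language, {\it J. ACM}, 23(4)(1976), 733-742.
\end{description}

\end{document}
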